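# The Cost of Preventing Collapse of Simultaneous In-Band Wormholes

Claude

*Autonomous unpublished manuscript*

## Abstract

In an in-band wormhole attack, two captured nodes advertise a false link and carry its traffic over a multi-hop tunnel. The tunnel collapses if valid nodes route the tunneled packets back toward a false link, so the adversary must capture further nodes as relays. We ask how many relays are needed to keep $k$ wormholes with $t$ distinct endpoints open at the same time. We assume symmetric links, minimum-hop routing, and an adversary who knows the topology and chooses which nodes to capture. If tunnel length is unrestricted, the worst-case answer is exactly $t-1$. If tunnels must be shortest paths, it is $\Theta(k^2)$, even in the square grid. Between these extremes, the answer depends on the dimension of the network. In every unit disk graph, $O(k)$ relays give tunnels within any fixed factor $1+\epsilon$ of shortest. In three-dimensional unit ball graphs, any fixed factor can require $\Omega(k\log k/\log\log k)$ relays, and the best factor guaranteed by $O(k)$ relays is $\Theta(\log k)$. The last two results follow from reductions in both directions between relay placement and pairwise spanners.

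## I. Introduction

A wormhole attack makes distant parts of a wireless network appear adjacent, and so draws traffic through nodes that the adversary controls [2]. The in-band version needs no special hardware, since the network itself carries the tunneled packets [3]. This is also its weakness. The valid nodes along the tunnel believe the false advertisement, and may return the packets to the wormhole entrance. This failure is called *wormhole collapse*. For a single wormhole, a suitably placed third captured node prevents it [4].

Lee, Clark, Bushnell, and Poovendran [1] incorporated collapse into a control-theoretic model of the attack. In their model, the delay of a wormhole is proportional to the number of hops in its tunnel, and the adversary pays to capture nodes that shorten the tunnel. They model several wormholes by connecting single-wormhole models in parallel.

Collapse, however, is not a property of each wormhole separately. Every false link changes the routes on which the other tunnels depend, and a relay that sustains one wormhole can fail when a second is advertised. On the other hand, different tunnels can share relays. This leads to the following question, which to our knowledge has not been studied: *how many relays must the adversary capture so that all of its wormholes have short tunnels at once?*

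In this paper, we answer the question for symmetric links and minimum-hop routing, when the adversary chooses the nodes to capture. Let $k$ be the number of false links and $t\le 2k$ the number of their endpoints. The *stretch* of a tunnel is its length divided by the true distance between its ends. Our contributions are as follows.

- We show that $t-1$ relays always prevent collapse, and that this is best possible. For stretch $1$, the worst-case number of relays is $\Theta(k^2)$, and the lower bound holds in the square grid.
- For unit disk graphs and $0<\epsilon\le1$, we prove that $O(\epsilon^{-6}\log(2/\epsilon)\,k)$ relays give stretch $1+\epsilon$. If four extra hops are allowed, $k$ can be replaced by $t$, even when every pair of endpoints is advertised. Polynomial dependence on $1/\epsilon$ is necessary.
- For general networks, we bound the worst-case number of relays from above and below by the size of pairwise spanners of weighted graphs on $t$ vertices. The lower bound holds in three-dimensional unit ball graphs of maximum degree three.
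- We deduce that $k^{1+o(1)}$ relays give any fixed stretch above $1$ in every network, while any fixed stretch can require $\Omega(k\log k/\log\log k)$ relays in three dimensions. We also show that $6t$ relays always give stretch $O(\log t)$, and that this order is optimal for $O(t)$ relays.

None of the upper bounds depends on the size or diameter of the network.

Section II reviews earlier work, and Section III defines the model. Section IV treats unrestricted and shortest tunnels. Sections V and VI treat near-shortest tunnels in two dimensions and in general networks, and Section VII concludes. Appendix A states the published results that we use. Appendix B contains the deferred proofs.

## II. Related Work

In-band wormholes and their collapse were described in [3], and conditions for a single wormhole to survive were given in [4]. The expected tunnel length in [1] is defined from such a condition, with one relay per tunnel selected from a randomly captured set. The methods of [5], [6] detect or locate tunnels from their timing, which gives the adversary a reason to keep tunnels short. In [7], colluding nodes lie in a distance-vector protocol while still delivering all packets. The objective there is the amount of traffic intercepted. These works do not bound the number of relays for a prescribed set of false links.

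The closest mathematical result is the restoration lemma of Afek et al. [8]. After $k$ edges of an undirected unweighted graph fail, every shortest surviving path is a concatenation of at most $k+1$ original shortest paths. If false links are regarded as failed edges, this gives $k$ relays per tunnel and $k^2$ in total, up to tie-breaking. Later work addressed tie-breaking [9] and the trade-off between the number of subpaths and the failures that each avoids [10]. These lemmas count the breakpoints of one exact path, whereas we count the distinct breakpoints of all $k$ paths together. We show that order $k^2$ is unavoidable for exact paths, and that it falls to $k^{1+o(1)}$ for any fixed stretch above $1$.

Several of our tools are borrowed. Steps proportional to the distance from the nearest failure are used in fault-tolerant distance oracles [11], [12]. Averaging over residue classes is the shifting technique of [13], and our count of net points is of a type standard for geometric spanners [14]. The two-dimensional theorem relies on the plane hop spanners of Biniaz [15] and the ordered partitions of Bourneuf and Pilipczuk [16]. Upper bounds for spanners are taken from [17]–[19], and Lemma VI.2 adapts the high-girth argument of Neiman and Shabat [20]. We claim no new bound for spanners themselves.

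## III. Preliminaries

This section defines the network and the adversary. It then gives one necessary and one sufficient condition for a tunnel to avoid collapse.

### A. Network Model

The network is a finite, connected, undirected graph $G=(V,E)$ with hop distance $d$. It is a *unit disk graph* if its nodes are points of $\mathbb R^2$, adjacent exactly when their Euclidean distance is at most $1$. A *unit ball graph* is defined in the same way in $\mathbb R^3$.

### B. Adversary Model

The adversary advertises a set $F$ of $k\ge1$ false links, each joining two nonadjacent nodes. Their endpoints are the *terminals*, which form a set $T$ of size $t$. The advertised graph is $H=(V,E\cup F)$, with distance $d_H$. The adversary controls $T$ and a set $R\subseteq V\setminus T$ of *relays*. These nodes are *captured*, and all other nodes are *valid*.

Packets move only along edges of $G$, to one neighbor at a time. A valid node consumes packets addressed to itself. It forwards any other packet, without changing the address, along a shortest path in $H$. A captured node may change the address and send the packet to any neighbor in $G$. All our bounds hold for every way in which valid nodes break ties.

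A *tunnel* from $u$ to $v$ is a walk in $G$ along which the captured nodes can make a packet travel from $u$ to $v$.

**Definition III.1.** The set $R$ *sustains* $F$ if every $uv\in F$ has a tunnel in each direction. It *achieves stretch* $(\alpha,\sigma)$ if these tunnels can be chosen with at most $\alpha\,d(u,v)+\sigma$ hops. Stretch $\alpha$ means stretch $(\alpha,0)$.

### C. Conditions for Collapse

**Lemma III.2.** A subwalk of a tunnel that contains only valid nodes is a shortest path in $H$.

*Proof:* The address $b$ is constant on the subwalk, and $d_H(\cdot,b)$ decreases by one at each hop. ∎

For $x\in V$, fix a nearest terminal $\pi(x)$ and let $\rho(x)=d(x,\pi(x))$. A pair $(a,b)$ is *safe* if
$$d(a,b)\le\max\{1,\ \rho(a)+\rho(b)\}.$$
In particular, $(x,\pi(x))$ is always safe.

**Lemma III.3.**

(a) If $d(a,b)\le\rho(a)+\rho(b)$, a packet at $a$ addressed to $b$ arrives in $d(a,b)$ hops, provided that captured nodes forward it as valid nodes would.

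(b) If $(a,b)$ is safe and $y$ lies on a shortest path from $a$ to $b$ in $G$, then $(a,y)$ and $(y,b)$ are safe.

*Proof:* (a) A path in $H$ from $a$ to $b$ that uses a false link has at least $\rho(a)+1+\rho(b)$ hops. Hence every shortest path in $H$ from $a$ to $b$ lies in $G$.

(b) The case $d(a,b)\le1$ is immediate. Otherwise,
$$d(a,y)\le\rho(a)+\rho(b)-d(y,b)\le\rho(a)+\rho(y),$$
and the same argument applies to $(y,b)$. ∎

A *chain* is a sequence of nodes $(x_0,\dots,x_s)$, possibly with repetitions, in which consecutive entries form safe pairs. Its *length* is $\sum_i d(x_i,x_{i+1})$. By Lemma III.3(a), a chain of captured nodes yields a tunnel of that length in each direction.

The following example shows how wormholes interfere. Let $G$ be the path $0,1,\dots,60$. The false link $\{0,60\}$ alone is sustained by relay $30$, and the link $\{6,24\}$ alone is sustained by relay $15$. Now advertise both links and capture both relays. A tunnel from $0$ to $60$ must cross the valid nodes $31,\dots,59$, which takes at least $28$ hops. The advertised route through $24,6,0,60$ gives $d_H(31,59)\le16$. By Lemma III.2, the first wormhole collapses.

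## IV. Relay Cost of Unrestricted and Shortest Tunnels

In this section, we settle the two extreme cases. We first place no limit on tunnel length, and then require shortest paths.

### A. Unrestricted Tunnels

**Theorem IV.1.** In every network, some set of at most $t-1$ relays sustains $F$. For each $t\ge2$, there is an instance that requires $t-1$ relays.

*Proof:* Take a minimum spanning tree of the metric $(T,d)$. Tunnels can be concatenated at terminals, so it suffices to serve each tree edge $uv$ with at most one relay. Let $p_0=u,\dots,p_\ell=v$ be a shortest path. If $\ell=1$, no relay is needed. Otherwise, put $j=\lfloor\ell/2\rfloor$ and capture $p_j$.

A terminal at distance less than $j$ from $p_j$ would be at distance less than $\ell$ from both $u$ and $v$. This would contradict the minimality of the tree. Thus $\rho(p_j)=j$, and by symmetry $\rho(p_{\ell-j})=j$.

Lemma III.3(a) therefore applies between $u$ and $p_j$, from $p_{\ell-j}$ to $v$, and from $p_{2j}$ to $p_j$. The node $p_{\ell-j}$ is $p_j$ or a neighbor of $p_j$, and $p_{2j}$ is $v$ or a neighbor of $v$. Since captured nodes choose their first hop, we obtain tunnels in both directions.

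For the lower bound, take the path $0,\dots,6(t-1)$ with false links $\{6i,6i+6\}$. A tunnel for this link has a subwalk from $6i+1$ to $6i+5$ within the five interior nodes. This subwalk has at least four hops, while $d_H(6i+1,6i+5)\le3$. By Lemma III.2, each of the $t-1$ intervals contains a relay. ∎

### B. Shortest Tunnels

The next bound is a version of the restoration lemma [8] that does not depend on tie-breaking.

**Proposition IV.2.** In every network, at most $2kt\le4k^2$ relays achieve stretch $1$.

*Proof:* For each $uv\in F$, follow a shortest path from $u$ to $v$. From the current node $x$, jump to the last node $x'$ of the path with $\pi(x')=\pi(x)$. Then advance one hop, unless $x'=v$. Both moves are safe, and each terminal occurs as $\pi(x)$ in at most one round. The resulting chain has length $d(u,v)$ and at most $2t$ entries, which we capture. ∎

**Theorem IV.3.** Let $k\ge2$ and $0\le\epsilon\le1/8$. There is a rectangular grid with at most $k$ false links in which stretch $(1+\epsilon,4)$ requires at least
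$$\frac{k}{24}\min\{k,\epsilon^{-1/2}\}$$
relays. For $\epsilon=0$, the minimum is $k$.

*Proof:* Put $p=\lfloor\min\{k/2,(8\epsilon)^{-1/2}\}\rfloor$ and $A=\lfloor k/(2p)\rfloor$. Take the grid $\{0,\dots,40p^2\}\times\{0,\dots,10(p+1)A\}$. For each $a=0,\dots,A-1$, let $y_a=10(p+1)a$ and advertise two families of links:

- $p$ *base links*, joining $(40p(j-1),y_a)$ to $(40pj,y_a)$ for $1\le j\le p$;
- $p$ *row links*, joining $(0,y_a+10i)$ to $(40p^2,y_a+10i)$ for $1\le i\le p$.

A tunnel for a row link has at most $(1+\epsilon)40p^2+4\le40p^2+9$ hops. It therefore stays within four rows of its own row. Consequently, the tunnels of different row links are node-disjoint.

Fix such a tunnel and an index $j$. The tunnel has a subwalk from column $40p(j-1)+1$ to column $40pj-1$ that stays between these columns. This subwalk has at least $40p-2$ hops and contains no terminal. Through the $j$th base link with the same $a$, its ends are at distance at most $2(10p+5)+1<40p-2$ in $H$. By Lemma III.2, the subwalk contains a relay.

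We obtain $Ap^2\ge kp/4$ distinct relays, and $p\ge\frac16\min\{k,\epsilon^{-1/2}\}$. ∎

Shortest tunnels thus cost $\Theta(k^2)$ relays in the worst case, even in networks that are both planar and unit disk graphs.

## V. Near-Shortest Tunnels in Two Dimensions

In this section, we show that any fixed slack in tunnel length reduces the two-dimensional cost from quadratic to linear. We first cut tunnels into segments that each need few relays. We then show that the segments can share their relays.

### A. Decomposition of Tunnels

An *$m$-segment* is a chain whose first and last entries are terminals and which has at most $m+1$ other entries. The following lemma holds in every network.

**Lemma V.1.** Let $m\ge1$ be an integer, and let $u,v$ be terminals at distance $D\ge1$. Then $u$ and $v$ are joined by a concatenation of at most $D/m+2$ $m$-segments, of total length at most $(1+2/m)D$.

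*Proof:* Fix a shortest path from $u$ to $v$, and put $x_0=u$. While $x_i\ne v$, let $x_{i+1}$ be the node $\max\{1,\rho(x_i)\}$ hops further along the path. This node exists because $\rho(x_i)\le d(x_i,v)$. We obtain a chain $(x_0,\dots,x_s)$ of length $D$, with $s\le D$ and
$$\sum_{i=1}^{s-1}\rho(x_i)\le D.$$

Partition $\{1,\dots,s-1\}$ into its $m$ residue classes modulo $m$. One class $I$, possibly empty, satisfies $\sum_{i\in I}\rho(x_i)\le D/m$. For each $i\in I$, replace the entry $x_i$ by $x_i,\pi(x_i),x_i$. This increases the length by at most $2D/m$.

Cut the chain at the inserted terminals. Each piece has at most $m+1$ interior entries, and there are $|I|+1\le D/m+2$ pieces. ∎

### B. Sharing of Relays

**Theorem V.2.** There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$ and $K_\epsilon=C\epsilon^{-6}\log(2/\epsilon)$.

(a) If $G$ is a unit disk graph, then at most $K_\epsilon t$ relays achieve stretch $(1+\epsilon,4)$.

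(b) If $G$ is a unit disk graph, then at most $K_\epsilon k$ relays achieve stretch $1+\epsilon$.

(c) If $G$ is planar, then at most $K_\epsilon t$ relays achieve stretch $1+\epsilon$.

In (a) and (c), the relays depend on $T$, but not on which pairs of terminals are advertised.

Throughout this subsection, put
$$m=\lceil24/\epsilon\rceil,\qquad \delta=2^{-q}\in(\epsilon/800,\ \epsilon/400],\qquad c=341,\qquad D_*=2c/\delta,$$
where $q$ is an integer. For integers $j\ge0$, put $D_j=2^j$ and $h_j=\delta D_j$.

We need two lemmas, both proved in Appendix B. The first gives each node a short list of *hubs*, such that every walk of bounded length passes near a hub common to its two ends. It is important that the walk need not be a shortest path.

**Lemma V.3.** Suppose that $G$ is a unit disk graph and $D_j>D_*$, or that $G$ is planar. Then there are sets $Z_j(u)\subseteq V$, for $u\in V$, each of size $O(\delta^{-5})$, with the following property. Every walk from $u$ to $v$ with at most $2D_j$ hops contains a node within distance $h_j$ of some $z\in Z_j(u)\cap Z_j(v)$.

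Next, choose nested sets $T\supseteq N_0\supseteq N_1\supseteq\cdots$ as follows. Whenever $h_j$ is at least the diameter of $G$, let $N_j$ consist of one fixed terminal. Working downward, let $N_j$ be a maximal subset of $T$ that contains $N_{j+1}$ and has all pairwise distances greater than $h_j$. Every terminal is then within distance $h_j$ of $N_j$.

Call $w\in N_j$ *active at scale $j$* if another point of $N_j$ lies within distance $2D_j$ of $w$.

**Lemma V.4.** There are at most $2(q+2)t$ pairs $(w,j)$ with $w$ active at scale $j$.

*Proof of Theorem V.2:* We prove (a) in four steps, and then deduce (b) and (c).

*Step 1: relays for short distances.* Partition the plane into squares of side $1/\sqrt2$, so that nodes in the same square are adjacent. In each square containing a terminal, choose one terminal as leader. For every two leaders at hop distance at most $D_*+2$, capture all nodes on one shortest path between them. Each leader has $O(D_*^2)$ such partners, so this step captures $O(D_*^3t)$ nodes.

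*Step 2: relays for long distances.* Consider each $j$ with $D_j>D_*$, each $w$ active at scale $j$, and each $z\in Z_j(w)$. Let $Q_j(w,z)$ be a chain of minimum length among those that

- have at most $m+3$ entries,
- begin at a terminal within distance $h_j$ of $w$, and
- end at a node within distance $2h_j$ of $z$.

If such a chain exists, capture its entries. By Lemmas V.3 and V.4, this step captures $O(q\,\delta^{-5}m\,t)$ nodes. The two steps together use $O(\epsilon^{-6}\log(2/\epsilon)\,t)$ relays.

For terminals $u,v$, let $\Lambda(u,v)$ be the minimum length of a chain of captured nodes from $u$ to $v$. We prove by induction on $D=d(u,v)$ that
$$\Lambda(u,v)\le(1+\epsilon)D+4. \tag{1}$$
Routing through the leaders of Step 1 gives
$$\Lambda(a,b)\le d(a,b)+4\qquad\text{for terminals with } d(a,b)\le D_*. \tag{2}$$
We may therefore assume that $D>D_*$. The induction hypothesis implies
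$$\Lambda(a,b)\le2d(a,b)+4\qquad\text{for terminals with } d(a,b)<D. \tag{3}$$

*Step 3: replacing one segment.* Let $B$ be an $m$-segment from $a$ to $b$ of length $\ell\le2D$. Its entries need not be captured. We claim that
$$\Lambda(a,b)\le(1+58\delta)\ell+4. \tag{4}$$
If $\ell\le D_*$, this follows from (2). Otherwise, choose $j$ with $D_j/2<\ell\le D_j$, and write $h=h_j$. Then
$$12\le 2c<h<2\delta\ell,\qquad 8h<32\delta D<D.$$
In particular, (3) applies to any two terminals at distance at most $8h$.

Choose $w_1,w_2\in N_j$ within distance $h$ of $a,b$, respectively. If $w_1=w_2$, then $\Lambda(a,b)\le4h+4$ by (3), and (4) follows.

Suppose that $w_1\ne w_2$. Expand $B$ into a walk by joining consecutive entries with shortest paths, and extend this walk by shortest paths to $w_1$ and $w_2$. The extended walk has at most $\ell+2h\le2D_j$ hops, so both $w_1$ and $w_2$ are active. By Lemma V.3, it passes within distance $h$ of some $z\in Z_j(w_1)\cap Z_j(w_2)$. Hence the expansion of $B$ contains a node $y$ with $d(y,z)\le2h$.

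By Lemma III.3(b), splitting $B$ at $y$ gives a chain from $a$ to $y$ and a chain from $b$ to $y$. Each has at most $m+3$ entries, and their lengths sum to $\ell$. They are candidates for $Q_j(w_1,z)$ and $Q_j(w_2,z)$. These two captured chains therefore exist, and their lengths sum to at most $\ell$.

Let $Q_j(w_i,z)$ run from the terminal $a_i$ to the node $y_i$. Since $d(a,a_1)\le2h$ and $d(b,a_2)\le2h$, inequality (3) joins each of these pairs at cost at most $4h+4$.

It remains to join $y_1$ to $y_2$, where $d(y_1,y_2)\le4h$. If this pair is safe, the cost is at most $4h$. If it is not safe, then $\rho(y_1)+\rho(y_2)<4h$, and so $d(\pi(y_1),\pi(y_2))<8h$. We then go from $y_1$ to $\pi(y_1)$, use (3) to reach $\pi(y_2)$, and continue to $y_2$. The cost is at most $4h+(16h+4)$. In both cases,
$$\Lambda(a,b)\le\ell+28h+12\le\ell+29h\le(1+58\delta)\ell,$$
which proves (4).

*Step 4: summation.* Apply Lemma V.1 to $u$ and $v$. The segments have total length at most $(1+2/m)D\le2D$, so (4) applies to each. Therefore
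$$\begin{aligned}
\Lambda(u,v)&\le(1+58\delta)(1+2/m)D+4(D/m+2)\\
&\le(1+6/m+116\delta)D+8\\
&\le(1+\epsilon)D.
\end{aligned}\tag{5}$$
The last line uses $6/m\le\epsilon/4$, $116\delta\le\epsilon/2$, and $8\le\epsilon D_*/4$. This proves (1), and hence (a).

For (b), note that (5) gives stretch $1+\epsilon$ to every false link with $d(u,v)>D_*$. For each remaining link, capture an entire shortest path. This adds at most $D_*k$ relays, and $t\le2k$.

For (c), omit Step 1 and perform Step 2 for all $j\ge0$. Prove (1) without its additive term, starting from $D=0$. Inequality (3) then has no additive term either. Treat every segment of positive length by the hub argument of Step 3, which now gives $\Lambda(a,b)\le\ell+28h\le(1+58\delta)\ell$ without any lower bound on $h$. Summation gives $\Lambda(u,v)\le(1+58\delta)(1+2/m)D\le(1+\epsilon)D$. ∎

Theorem V.2(a) implies that, for fixed $\epsilon$, a bounded number of relays per terminal supports quadratically many wormholes with near-shortest tunnels. Theorem IV.3 shows that $K_\epsilon$ cannot be replaced by $o(\epsilon^{-1/2})$. The next proposition, proved in Appendix B, shows that (a) needs an additive term.

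**Proposition V.5.** For every $t=2^s\ge2$, there is a unit disk instance with $t$ terminals in which any stretch below $7/6$ requires at least $\frac t2\log_2t$ relays.

## VI. Near-Shortest Tunnels in General Networks

In this section, we remove the geometric assumption. We relate relay placement to pairwise spanners, and deduce that the linear bound of Section V fails in three dimensions.

### A. Reductions to and from Pairwise Spanners

Let $\Gamma$ be a connected graph with positive integer edge weights, and let $\Pi$ be a set of vertex pairs. A *pairwise $\alpha$-spanner* is a subgraph $\Gamma'$ with $d_{\Gamma'}\le\alpha\,d_\Gamma$ on every pair in $\Pi$. Define $S(t,k,\alpha)$ as the smallest number of edges that suffices for every $\Gamma$ with at most $t$ vertices and every $\Pi$ with at most $k$ pairs.

**Theorem VI.1.** Let $t\ge2$, $k\ge1$, and $\alpha\ge1$.

(a) For every integer $m\ge1$ and every instance with $t$ terminals and $k$ false links, at most $(m+1)S(t,k,\alpha)$ relays achieve stretch $(1+2/m)\alpha$.

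(b) For every $\sigma\ge0$, there is an instance with at most $t$ terminals and at most $k+t-1$ false links in which stretch $(\alpha,\sigma)$ requires at least $S(t,k,\alpha)$ relays. Its network is a unit ball graph of maximum degree at most three.

*Proof:* (a) Define a graph $\Gamma$ on $T$. Join two distinct terminals if an $m$-segment connects them, and weight the edge by the minimum length of such a segment. By Lemma V.1, $\Gamma$ is connected and $d_\Gamma\le(1+2/m)d$.

Take a pairwise $\alpha$-spanner for $\Pi=F$ with at most $S(t,k,\alpha)$ edges. For each of its edges, capture the interior entries of a shortest corresponding segment. Every path in the spanner now gives a chain of captured nodes of the same length.

(b) Choose $\Gamma$ and $\Pi$ that attain $S(t,k,\alpha)$. Number the vertices from $1$, and let the edges be $e_1,\dots,e_s$, with weights $\omega_1,\dots,\omega_s$. For an integer $M>2s+2$, take the following points of $\mathbb Z^3$ as nodes.

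- Vertex $i$ becomes the *rail* $\{(x,2i,0):0\le x\le2s\}$, with terminal $W_i=(0,2i,0)$.
- Edge $e_j=\{i,i'\}$ becomes an *arch*. It rises from $(2j,2i,0)$ to $(2j,2i,M\omega_j)$, crosses to $(2j,2i',M\omega_j)$, and descends to $(2j,2i',0)$.

Distinct rails, distinct arches, and the two legs of one arch are at Euclidean distance at least two. Thus the unit ball graph on these points consists exactly of the rails and arches. The arch for $e_j$ has between $2M\omega_j+2$ and $2M\omega_j+2t$ hops. With $B_0=t(2s+2t)$, it follows that
$$d(W_i,W_{i'})\le2M\,d_\Gamma(i,i')+B_0. \tag{6}$$

Advertise $W_iW_{i'}$ for every $\{i,i'\}\in\Pi$, and $W_1W_i$ for every $i\ne1$. Any two terminals are then at distance at most two in $H$. Hence the first and last interior nodes of an arch are at distance at most $4s+4<2M$ in $H$. Crossing the interior of the arch takes at least $2M$ hops. By Lemma III.2, a tunnel can cross an arch only if its interior contains a relay.

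Suppose that $R$ achieves stretch $(\alpha,\sigma)$. Let $\Gamma'$ consist of the edges whose arches have a relay in their interior, so that $\Gamma'$ has at most $|R|$ edges. For $\{i,i'\}\in\Pi$, the arches crossed by the tunnel form a walk from $i$ to $i'$ in $\Gamma'$. By (6),
$$d_{\Gamma'}(i,i')\le\alpha\,d_\Gamma(i,i')+\frac{\alpha B_0+\sigma}{2M}.$$
Choose $M$, independently of $R$, so that the right side is less than $\lfloor\alpha d_\Gamma(i,i')\rfloor+1$ for every pair in $\Pi$. Since the left side is an integer, $\Gamma'$ is a pairwise $\alpha$-spanner. Thus $|R|\ge S(t,k,\alpha)$. ∎

### B. Trade-off between Relays and Stretch

Theorem VI.1 converts upper and lower bounds on $S$ into bounds on relays. We use the following lower bound, proved in Appendix B.

**Lemma VI.2.** If $L\ge1$ is an integer and $(4L)^{(\alpha+1)L+1}\le t$, then $S(t,t,\alpha)\ge Lt/2$.

**Corollary VI.3.**

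(a) In every network, at most $6t$ relays achieve stretch $6\lceil\log_2t\rceil$.

(b) For each fixed $\epsilon>0$ and in every network, at most $k^{1+o(1)}$ relays achieve stretch $1+\epsilon$.

(c) Fix $\alpha\ge1$ and $\sigma\ge0$. For all large $t$, there is a unit ball instance with at most $t$ terminals and $2t$ false links in which stretch $(\alpha,\sigma)$ requires $\Omega(t\log t/\log\log t)$ relays.

(d) For each $A>0$ there is $\gamma>0$ with the following property. For all large $t$, there is a unit ball instance with at most $t$ terminals and $2t$ false links in which stretch $\gamma\log t$ requires more than $At$ relays.

*Proof:* For (a), put $s=\lceil\log_2t\rceil$. Proposition A.3 gives $S(t,k,2s-1)\le3t$, and we apply Theorem VI.1(a) with $m=1$.

For (b), we may assume that $\epsilon\le1$. Apply Theorem VI.1(a) with $\alpha=1+\epsilon/3$ and $m=\lceil6/\epsilon\rceil$, and use Proposition A.3 and $t\le2k$.

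For (c), the condition of Lemma VI.2 holds with $L=\Omega(\log t/\log\log t)$, where the constant depends on $\alpha$.

For (d), take $L=\lfloor2A\rfloor+1$, so that $Lt/2>At$. The condition holds with $\alpha=\gamma\log t$ when $\gamma$ is small enough and $t$ is large. In both (c) and (d), Theorem VI.1(b) completes the proof. ∎

Parts (a) and (d) show that the best stretch guaranteed by $O(t)$ relays has order $\log t$, both in general networks and in three dimensions.

## VII. Conclusion

We studied the number of relays needed to keep many in-band wormholes open under symmetric links and minimum-hop routing. Survival alone costs $t-1$ relays in the worst case, and shortest tunnels cost $\Theta(k^2)$. For fixed stretch above $1$, the worst-case cost is linear in $k$ for unit disk graphs. For unit ball graphs it is superlinear, although at most $k^{1+o(1)}$.

In the delay model of [1], these results bound the capture cost of giving every wormhole a delay factor close to the true distance between its ends. In unit disk graphs, a fixed cost per wormhole suffices. In three dimensions it need not, because of the interaction among the false links. Our lower bounds apply to any captured set, including the random sets of [1]. Our upper bounds require the adversary to choose its relays.

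Two quantitative gaps remain. In unit disk graphs, the optimal exponent of $1/\epsilon$ lies between $1/2$ and $6$. In general networks, we have not determined the exact order of the cost at fixed stretch, which Theorem VI.1 ties to the corresponding question for pairwise spanners.

## Appendix A: Background on Spanners and Partitions

**Proposition A.1** ([15]). Every unit disk graph $G$ has a planar spanning subgraph in which any two neighbors in $G$ are at distance at most $341$.

No general-position assumption is needed, since a finite point set can be slightly contracted and then perturbed without changing its unit disk graph.

Consider a partition of the nodes of a graph with a total order $\preceq$ on its parts. A part $Y$ is *weakly $r$-reachable* from a part $X$ if some path of length at most $r$ joins $X$ to $Y$ and meets only parts $Y'\succeq Y$.

**Proposition A.2** ([16, Theorem 1.7], for graphs with no $K_5$ minor). For every planar graph and $\eta>0$, there is an ordered partition into parts of diameter at most $\eta$ with the following property. For every $r>\eta$, the number of parts weakly $r$-reachable from any one part is at most
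$$4\binom{3+2\lceil20r/\eta\rceil}{4}\left(12+\frac{8r}{\eta}\right)=O\big((r/\eta)^5\big).$$

**Proposition A.3.** For every integer $s\ge1$, the greedy spanner [17] gives $S(t,k,2s-1)\le t^{1+1/s}+t$. For each fixed $\epsilon>0$, we have $S(t,k,1+\epsilon)\le(t+k)\,t^{o(1)}$ ([18], [19]; see also [20, Section 1.3.4]).

**Proposition A.4** ([21]). For all integers $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices.

## Appendix B: Proofs of Lemmas V.3 and V.4, Proposition V.5, and Lemma VI.2

*Proof of Lemma V.3:* Let $G$ be a unit disk graph, and let $G'$ be the subgraph of Proposition A.1. Apply Proposition A.2 to $G'$ with $\eta=h_j/2$ and $r=2cD_j$, so that $r/\eta=4c/\delta$. Choose a representative of each part. Let $Z_j(u)$ contain the representatives of the parts that are weakly $r$-reachable from the part of $u$. Then $|Z_j(u)|=O(\delta^{-5})$.

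Given a walk from $u$ to $v$ with at most $2D_j$ hops, replace each hop by a path of at most $c$ hops in $G'$. Let $Y$ be the least part, under $\preceq$, that the new walk meets. The portions of this walk leading from $u$ and from $v$ to $Y$ show that the representative $z$ of $Y$ lies in $Z_j(u)\cap Z_j(v)$.

The node $z$ is within distance $h_j/2$ of the new walk, and hence within distance $h_j/2+c$ of the original walk. Since $D_j>D_*$, this is at most $h_j$.

If $G$ is planar, take $G'=G$ and leave the walk unchanged. The term $c$ disappears, so no condition on $D_j$ is needed. ∎

*Proof of Lemma V.4:* Fix $j$, and write $N'=N_{j+q+2}$. Distinct points of $N'$ are more than $4D_j$ apart. For each $w\in N'$ that is active at scale $j$, choose another point of $N_j$ within distance $2D_j$ of $w$. These chosen points are distinct and lie in $N_j\setminus N'$. All other active points lie in $N_j\setminus N'$ themselves.

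Thus at most $2(|N_j|-|N_{j+q+2}|)$ points are active at scale $j$. The sum over $j\ge0$ telescopes to at most $2(q+2)t$. ∎

*Proof of Proposition V.5:* Choose unit vectors $v_1,\dots,v_s\in\mathbb R^2$ that are linearly independent over $\mathbb Q$. This is possible because the unit circle is uncountable. Take as nodes the sums $\sum_i a_iv_i$ with $a_i\in\{0,\dots,6\}$ and at most one coefficient outside $\{0,6\}$. Different coefficient vectors give different nodes, and the unit disk graph is connected.

The terminals are the $2^s$ nodes with all coefficients in $\{0,6\}$. Advertise each of the $s2^{s-1}$ pairs of terminals that differ in exactly one coefficient.

The ends of such a link have Euclidean and hop distance $6$. A tunnel with fewer than seven hops must therefore be the straight path. Its five interior nodes form a four-hop subwalk whose ends are at distance at most three in $H$. By Lemma III.2, one of these nodes is a relay. Different links have disjoint sets of interior nodes, so $|R|\ge s2^{s-1}$. ∎

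*Proof of Lemma VI.2:* Apply Proposition A.4 with $\Delta=4L$ and $g=\lfloor(\alpha+1)L\rfloor+1$. Take a connected component and give its edges unit weight. It has $\nu\le t$ vertices and $2L\nu$ edges.

A graph on $\nu$ vertices with at least $L\nu$ edges has a subgraph of minimum degree at least $L$, and hence a path with $L$ edges. Removing such paths one at a time gives $\nu$ edge-disjoint paths with $L$ edges each. Let $\Pi$ consist of their pairs of ends.

A second path of length at most $\alpha L$ between such a pair would create a cycle of length at most $(\alpha+1)L<g$. Every pairwise $\alpha$-spanner therefore contains all $L\nu$ edges of the chosen paths.

Finally, take $\lfloor t/\nu\rfloor$ copies and join consecutive copies by single edges, which creates no new cycle. The result has at most $t$ vertices and at most $t$ pairs. Each of its pairwise $\alpha$-spanners has at least $L\nu\lfloor t/\nu\rfloor\ge Lt/2$ edges. ∎
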